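# Exact Moment Matching for Gaussian Bolstered Error Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marcondes and Braga-Neto choose the kernel width in Gaussian bolstering by solving a moment equation, and obtain the customary nearest neighbor width as its approximate solution. We ask what the exact equation selects. We show that it has no solution at the nearest neighbor scale: for every density on $\mathbb R^d$, all roots satisfy $n\hat\sigma_n^d\to\infty$. For $d\ge2$, all roots also tend to zero if the features have a moment of order greater than $d/(d-1)$, and this order is sharp. Consequently, the bolstered error estimator is strongly consistent for all prediction rules with values in a given compact set, with no assumption on the VC dimension. The approximate width lacks this property and can miss half of the error of the nearest neighbor rule. We also find the exact asymptotics of the roots for densities on convex bodies and for Gaussian features. The first formula agrees with the simulations of Marcondes and Braga-Neto.

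## 1 Introduction

A supervised learning algorithm turns a sample $S_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$ into a predictor $\psi_n$, whose quality is measured by its expected loss on a new observation. When no data can be set aside for testing, this loss has to be estimated from $S_n$. The average loss on $S_n$, or resubstitution error, is cheap to compute, but it is optimistic, and it carries no information when $\psi_n$ interpolates the data.

Bolstered resubstitution (Braga-Neto and Dougherty, 2004) reduces the optimism by spreading each $X_i$ with a kernel, whose width is a multiple of the mean nearest neighbor distance in the sample. Ghane and Braga-Neto (2021) studied its consistency in classification, and Marcondes and Braga-Neto (2024) extended it to regression. The consistency results of both papers assume a finite VC dimension.

Marcondes and Braga-Neto (2024, Section 5.1) also proposed a principle for choosing the width: a bolstered point should be as far from the sample, on average, as a new observation is. This gives a moment equation. They solve it numerically in their experiments, and recover essentially the 2004 width by linearizing it at zero. To our knowledge, the large-sample behavior of its roots has not been studied. It is not even known whether they tend to zero.

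Related questions have arisen in density estimation. Meehan et al. (2020) use equality of expected distances to the training set to describe the absence of data copying. They show that the maximum likelihood bandwidth satisfies a softened form of this equality, but do not determine the bandwidth that the equality selects. Mildenberger (2011) analyzes bandwidths defined by other equations, based on distribution functions. The mean nearest neighbor distance itself is well understood (Penrose and Yukich, 2009). It is also classical that a kernel density estimate with a data-driven bandwidth is $L^1$-consistent if $\sigma_n\to0$ and $n\sigma_n^d\to\infty$ (Devroye and Györfi, 1985, Chapter 6).

In this work, we show that the moment equation enforces both of these conditions, although it is built from distances of order $n^{-1/d}$. Its two sides agree to first order over a wide range of widths, so its roots are determined by second-order terms. The main results are the following.

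- For every density, all roots satisfy $n\hat\sigma_n^d\to\infty$. They tend to zero under a moment condition, which is sharp for $d\ge 2$.
- The resulting error estimator is consistent uniformly over all measurable predictors with values in a compact set. The linearized width is inconsistent for the nearest neighbor rule.
- For densities on convex bodies, $\hat\sigma_n$ is asymptotic to an explicit multiple of $n^{-(d+1)/(d(d+2))}$.
- For Gaussian features, a different explicit rate holds. For the standard Gaussian law in the plane, $\hat\sigma_n\sim n^{-1/6}$.

The material is arranged in this way.

- Section 2 introduces the estimator and the moment equation.
- Section 3 treats consistency, and Section 4 gives the asymptotic widths.
- Section 5 compares the theory with existing simulations, and Section 6 concludes.

Appendix A contains the concentration bounds, and Appendix B the proofs.

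## 2 Background

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d., where $X$ has a law $\mu$ with density $f$ on $\mathbb R^d$. Let $W$ be an independent standard Gaussian vector, let $\mathbb E_W$ denote expectation over $W$ alone, and let $\phi_\sigma$ be the density of $\sigma W$. For a loss $\ell$, the error of a predictor $\psi$ and its Gaussian bolstered estimate are
$$L(\psi)=\mathbb E\,\ell(Y,\psi(X)),\qquad L_n^\sigma(\psi)=\frac1n\sum_{i=1}^n\mathbb E_W\,\ell\big(Y_i,\psi(X_i+\sigma W)\big).$$
The estimator with widths $\sigma_n$ is *consistent* for a prediction rule if $L_n^{\sigma_n}(\psi_n)-L(\psi_n)\to0$ with probability one. Kernels with covariance $\sigma^2\Sigma$, for a known $\Sigma$, reduce to this case by a linear change of variables.

### 2.1 The moment equation

Write $\delta_n(x)=\min_{j\le n}|x-X_j|$, and let $\delta_{n,i}(x)$ be the same minimum over $j\ne i$. Put $\rho_i=\delta_{n,i}(X_i)$ and
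$$\bar\delta_n=\frac1n\sum_{i=1}^n\rho_i,\qquad M_n(\sigma)=\frac1n\sum_{i=1}^n\mathbb E_W\,\delta_n(X_i+\sigma W).$$
The moment equation is
$$M_n(\sigma)=\bar\delta_n, \tag{1}$$
and its *chi approximation* is the width $\sigma_n^\chi=\bar\delta_n/\mathbb E|W|$.

**Lemma 1.** *For $n\ge2$ distinct sample points, (1) has a root. Every root lies between $\sigma_n^\chi$ and $C_d\,n^{1/d}\bar\delta_n$, where $C_d$ depends only on $d$.*

We do not assume that the root is unique. Throughout, $\hat\sigma_n$ is an arbitrary measurable choice of root. Since it may be the smallest or the largest one, the limits proved for $\hat\sigma_n$ hold for all roots at once.

**Remark 2.** Marcondes and Braga-Neto (2024) describe $\sigma_n^\chi$ as an upper bound for the roots. Their inequality $M_n(\sigma)\le\sigma\mathbb E|W|$ in fact makes it a lower bound.

### 2.2 Notation and assumptions

We denote by $B(x,t)$ the open ball, by $v$ the volume of the unit ball, and by $\mu_n$ the empirical law of the features. Set
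$$\kappa=\Gamma(1+1/d)\,v^{-1/d},\qquad \Theta(z)=\mathbb E\,e^{-zf(X)},\qquad h_n(x)=\mathbb E\,\delta_{n-1}(x),$$
and note that $\int_0^\infty e^{-avt^d}dt=\kappa a^{-1/d}$. Positive constants $c,C$ may depend on $d$ and $f$, and may change between lines. Some results require the tail condition

**(M)** either $d\ge2$ and $\mathbb E|X|^\alpha<\infty$ for some $\alpha>d/(d-1)$, or $d=1$ and $X$ is bounded.

## 3 Consistency of the method of moments error estimator

### 3.1 Degeneracy of the moment equation

A bolstered point is close either to its parent or to another sample point:
$$\delta_n(X_i+\sigma W)=\min\{\sigma|W|,\ \delta_{n,i}(X_i+\sigma W)\}. \tag{2}$$
At the scale $n^{-1/d}$, the second entry of this minimum has the same limit law as $\rho_i$. The parent therefore keeps the left side of (1) strictly below the right side. To state this precisely, define
$$m(s)=\mathbb E\int_0^{s|W|}\Theta(vt^d)\,dt .$$
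This function is finite and increases strictly to $m(\infty)=\kappa\,\mathbb E f(X)^{-1/d}\in(0,\infty]$.

**Proposition 3.** *For every density, with probability one, $n^{1/d}M_n(sn^{-1/d})\to m(s)$ uniformly for $s$ in bounded sets, and*
$$\liminf_{n\to\infty} n^{1/d}\bar\delta_n\ge m(\infty).$$
*Under (M), the sequence $n^{1/d}\bar\delta_n$ is bounded with probability one. If moreover $d\ge2$, it converges with probability one to $m(\infty)<\infty$.*

The last limit was proved in $L^1$, under the same moment condition, by Penrose and Yukich (2009, Theorem 2.3).

Proposition 3 excludes small roots. Roots that stay away from zero are excluded for a different reason: convolution moves mass toward regions where the sample is sparser.

**Theorem 4.** *For every density, $n\hat\sigma_n^d\to\infty$ with probability one. Under (M), also $\hat\sigma_n\to0$ and $\hat\sigma_n/\sigma_n^\chi\to\infty$ with probability one.*

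### 3.2 Consistency for arbitrary prediction rules

Theorem 4 places $\hat\sigma_n$ in the range where kernel estimates converge in $L^1$. The classical argument for such estimates then removes the need to restrict the hypothesis space.

**Theorem 5.** *Assume (M). Let $\mathcal A$ be a compact metric space, and let $\ell(y,a)\ge0$ be measurable in $y$ and continuous in $a\in\mathcal A$, with $\mathbb E\sup_a\ell(Y,a)<\infty$. Then, with probability one,*
$$\sup_\psi\big|L_n^{\hat\sigma_n}(\psi)-L(\psi)\big|\to0,$$
*where the supremum is over all Borel functions $\psi:\mathbb R^d\to\mathcal A$. In particular, the estimator is consistent for every prediction rule with values in $\mathcal A$.*

This covers all classification rules with finitely many labels. It also covers all uniformly bounded regression rules under the quadratic loss when $\mathbb EY^2<\infty$.

**Remark 6.** In classification, one may solve (1) separately in each class. Theorem 4 applies to each subsample, and the proof of Theorem 5 is unchanged. The assumption that $X$ has a density cannot be dropped, since $L_n^\sigma(\psi)$ ignores the values of $\psi$ on Lebesgue null sets.

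### 3.3 Failure of consistency: chi approximation and heavy tails

Theorem 5 is false for the chi approximation.

**Proposition 7.** *Let $d\ge2$ and assume (M). Let $Y=\psi^\star(X)+\xi$, where $\psi^\star$ is bounded and uniformly continuous, and $\xi$ is bounded and independent of $X$, with mean zero and variance $\tau^2>0$. For the nearest neighbor rule under the quadratic loss,*
$$\mathbb E L(\psi_n)\to2\tau^2,\qquad \mathbb E L_n^{\sigma_n^\chi}(\psi_n)\to2\tau^2(1-q),$$
*where $q=\mathbb E\,\Theta(vs_0^d|W|^d)>0$ and $s_0=m(\infty)/\mathbb E|W|$. If $X$ is uniform on a bounded planar set, then $q=1/2$.*

The moment order in (M) cannot be lowered, even to the endpoint. Schuster and Gregory (1981) found a comparable sensitivity to tails in likelihood cross-validation.

**Proposition 8.** *For each $d\ge2$, there is a density with $\mathbb E|X|^{d/(d-1)}<\infty$ for which $\hat\sigma_n\to\infty$ in probability.*

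For this density, consistency fails even for a fixed classifier. If $Y=\psi(X)$ is the sign of the first coordinate, then $L(\psi)=0$, while $L_n^{\hat\sigma_n}(\psi)\to1/2$ in probability.

## 4 Asymptotic width of the kernel

By (2), when $\mathbb E|X|<\infty$,
$$\mathbb E[M_n(\sigma)-\bar\delta_n]=A_n(\sigma)-D_n(\sigma), \tag{3}$$
where
$$A_n(\sigma)=\int(f*\phi_\sigma-f)\,h_n,\qquad D_n(\sigma)=\mathbb E\big(\delta_{n-1}(X+\sigma W)-\sigma|W|\big)_+ .$$
The term $A_n$ is the distance added by spreading the distribution, and $D_n$ is the distance saved by having the parent in the sample. In the two cases below, the roots lie where these terms balance.

### 4.1 Densities on convex bodies

When the density jumps at the boundary of its support, $A_n$ is dominated by the mass that leaves the support.

**Theorem 9.** *Let $d\ge1$, and let $K\subset\mathbb R^d$ be compact and convex with nonempty interior. Suppose that $f$ is positive and Lipschitz on $K$, and zero elsewhere. Then $\hat\sigma_n/\sigma_n^*\to1$ in probability, where*
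$$\sigma_n^*=\left(\frac{4\kappa\int_Kf^{-1/d}}{d\,(2\pi)^{d/2}\int_{\partial K}f}\right)^{1/(d+2)}n^{-\frac{d+1}{d(d+2)}}.$$
*The integral over $\partial K$ is with respect to surface measure, which is counting measure when $d=1$.*

### 4.2 Gaussian features

For Gaussian features, $A_n$ comes from the curvature of $f$, while $D_n$ comes from the sparse points in the tails.

**Theorem 10.** *Let $d\ge2$, and let $X$ be Gaussian with nonsingular covariance $\Lambda$. Then $\hat\sigma_n/\sigma_n^*\to1$ in probability, where*
$$(\sigma_n^*)^{d+1}=\frac{d^2v\,(\det\Lambda)^{\frac{d-1}{2d}}}{\kappa\operatorname{tr}\Lambda^{-1}}\left(\frac{d-1}{2\pi d}\right)^{d/2}\left(\frac{4\log n}{d+1}\right)^{d/2-1}n^{-\frac{d-1}{d}}.$$

**Example 11.** For $d=2$ and $\Lambda=I_2$, we have $v=\pi$ and $\kappa=1/2$, so $\sigma_n^*=n^{-1/6}$. This is the bandwidth that minimizes the asymptotic mean integrated squared error for this density, including the constant (Silverman, 1986, Section 4.3). The agreement is special to the plane, since for $d\ge3$ the exponents differ. ∎

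## 5 Comparison with experimental results

For an affine predictor $\psi(x)=b_0+b^Tx$ and the quadratic loss,
$$L_n^\sigma(\psi)=L_n^0(\psi)+\sigma^2|b|^2, \tag{4}$$
where $L_n^0$ is plain resubstitution. In particular, the width must tend to zero for consistency in general. We therefore make no use of the consistency claim for non-vanishing kernels in Marcondes and Braga-Neto (2024, Section 4.3).

Their experiments include least squares fits with $X$ uniform on $[0,1]^d$ and regression function $1+x_1+\dots+x_d$. By (4) and Theorem 9, exact method of moments bolstering then exceeds resubstitution by $(1+o_P(1))\,d\,(\sigma_n^*)^2$, where
$$(\sigma_n^*)^{d+2}=2\kappa\, d^{-2}(2\pi)^{-d/2}\,n^{-1-1/d}.$$
The table compares this prediction with the difference between the columns "X - MM" and "Resub" of their Tables 1–3, for noise level $0.25$ and linear models. No constant has been fitted.

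| predicted / reported | $n=20$ | $n=50$ | $n=100$ |
|---|---|---|---|
| $d=1$ | 0.0100 / 0.0094 | 0.0029 / 0.0031 | 0.0012 / 0.0013 |
| $d=2$ | 0.042 / 0.043 | 0.021 / 0.023 | 0.013 / 0.013 |
| $d=3$ | 0.087 / 0.105 | 0.053 / 0.061 | 0.037 / 0.039 |

For $d=1,2,3$, the correction has order $n^{-4/3}$, $n^{-3/4}$ and $n^{-8/15}$, whereas the optimism of least squares has order $n^{-1}$. The method thus overcorrects from dimension two onward, which is where those authors report that it performs poorly.

## 6 Discussion

The moment equation and its chi approximation define estimators of different kinds. The approximation keeps the kernel at the nearest neighbor scale, where an interpolating rule can still profit from having seen the data. The exact equation selects a wider kernel, which protects against all forms of overfitting. The price is a larger bias for simple models.

Two questions remain. On the theoretical side, we have not determined which unbounded laws on the line give $\hat\sigma_n\to0$. On the applied side, it would be useful to know at which dimensions and sample sizes the protection of Theorem 5 becomes effective.

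## Appendix A. Concentration of nearest neighbor sums

We use four standard facts. For the first two, see Boucheron et al. (2013, Chapters 6 and 3).

**(F1)** If replacing one observation changes $F_n$ by at most $C/n$, then $F_n-\mathbb EF_n\to0$ with probability one. This follows from McDiarmid's inequality and the Borel–Cantelli lemma.

**(F2)** If $F^{(k)}$ does not depend on $X_k$, then $\operatorname{Var}F\le\sum_k\mathbb E(F-F^{(k)})^2$. This is the Efron–Stein inequality.

**(F3)** In a finite subset of $\mathbb R^d$, each point is a nearest neighbor of at most $C$ others (Yukich, 1998, Lemma 8.4).

**(F4)** Let $\lambda=(\log n)^2/n$. Let $\mathcal E_n$ be the event that $\mu(B)\le2\mu_n(B)+\lambda$ and $\mu_n(B)\le2\mu(B)+\lambda$ for all open or closed balls $B$. Then $\mathbb P(\mathcal E_n^c)=O(n^{-10})$. This follows from the relative deviation bounds for VC classes (Boucheron et al., 2005, Theorem 5.1).

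Let $r(x)$ be the distance from $x$ to its third nearest sample point. On $\mathcal E_n$, for large $n$,
$$\mu\big(B(x,r(x))\big)\le2\lambda\quad\text{for all }x. \tag{5}$$
For $u\in\mathbb R^d$, define
$$H_n(u)=\frac1n\sum_i\delta_n(X_i+u),\qquad V_n(s)=\int\phi_s(u)\operatorname{Var}H_n(u)\,du,$$
$$r_i=\max_{k\ne i}\delta_{n,k}(X_i+u),\qquad e_i=r_i-\delta_n(X_i+u),\qquad \eta=\max_ie_i .$$
Note that $0\le e_i\le r_i\le\min\{|u|,r(X_i+u)\}$.

**Lemma 12.** *The following hold for large $n$.*

*(a) For a Borel set $E$ and $\theta\in(0,\infty]$,*
$$\operatorname{Var}\Big(\frac1n\sum_i\min\{\rho_i,\theta\}\mathbf 1_E(X_i)\Big)\le\frac Cn\,\mathbb E\big[\min\{r(X_1),\theta\}^2\,\mathbf 1_E(X_1)\big].$$

*(b) For every $u$,*
$$\operatorname{Var}H_n(u)\le C\,\mathbb E\Big[\Big(\frac{r_1^2}n+\min\{\eta,r_1\}^2\big(\mu(B(X_1,2r_1))+\lambda\big)\Big)\mathbf 1_{\mathcal E_n}\Big]+C|u|^2n^{-10}.$$

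*(c) Suppose that $Q(x)^{-1}\le f(y)/f(x)\le Q(x)$ whenever $|y-x|\le2|u|$. Then, with $Q=Q(X)$,*
$$\operatorname{Var}H_n(u)\le C\lambda\,\mathbb E\Big[Q^2\min\big\{|u|,(Q\lambda/f(X))^{1/d}\big\}^2\Big]+C|u|^2n^{-10}.$$

*(d) For every $s>0$,*
$$\mathbb E\sup_{s/2\le\sigma\le s}|M_n(\sigma)-\mathbb EM_n(\sigma)|\le2^dV_n(s)^{1/2}.$$

*Proof.* (a) Deleting $X_k$ removes the $k$th summand and alters only the summands $i$ whose nearest neighbor is $X_k$. Each affected summand $i$ changes by at most $\min\{r(X_i),\theta\}\mathbf 1_E(X_i)$. Apply (F2), (F3) and the Cauchy–Schwarz inequality.

(b) Deleting $X_k$ from $nH_n(u)$ removes a summand that is at most $r_k$. It also increases by $e_i$ each summand $i\ne k$ for which $X_k$ is the unique sample point nearest to $X_i+u$. Two such indices $i,j$ satisfy $|X_i-X_j|\le r_i+r_j$. Charging each pair to the index with the larger $r_i$, the sum over $k$ of the squared changes is at most
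$$2\sum_ir_i^2+4\sum_i\min\{\eta,r_i\}^2\,\#\{j:|X_j-X_i|\le2r_i\}.$$
Apply (F2) and exchangeability, using (F4) on $\mathcal E_n$ and $r_i\le|u|$ on its complement.

(c) Both $B(X_1+u,r_1)$ and $B(X_1,2r_1)$ lie in $B(X_1,2|u|)$. On $\mathcal E_n$, (5) gives $r_1^d\le CQ(X_1)\lambda/f(X_1)$, and hence $\mu(B(X_1,2r_1))\le CQ(X_1)^2\lambda$. Substitute these bounds in (b).

(d) We have $M_n(\sigma)=\int\phi_\sigma H_n$, and $\phi_\sigma\le2^d\phi_s$ for $\sigma\in[s/2,s]$. The supremum is therefore at most $2^d\int\phi_s|H_n-\mathbb EH_n|$. Apply Jensen's inequality. ∎

## Appendix B. Proof of results

**Proof of Lemma 1.** The function $M_n$ is $\mathbb E|W|$-Lipschitz and $M_n(0)=0$, which gives the lower bound. Write $M_n(\sigma)=\int f_{n,\sigma}\,\delta_n$, where $f_{n,\sigma}=\mu_n*\phi_\sigma\le\sigma^{-d}$. The set $\{\delta_n<t\}$ has $f_{n,\sigma}$-mass at most $nvt^d\sigma^{-d}$. Choosing $t=\sigma(2nv)^{-1/d}$ gives $M_n(\sigma)\ge\frac12\sigma(2nv)^{-1/d}$. This proves existence and the upper bound. ∎

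**Proof of Proposition 3.** For $u\in\mathbb R^d$ and $t>0$, let
$$U_n(u,t)=\frac1n\sum_i\mathbf 1\{n^{1/d}\delta_{n,i}(X_i+n^{-1/d}u)\ge t\}.$$
We first show that, for fixed $u$ and $t$,
$$U_n(u,t)\to\Theta(vt^d)\quad\text{with probability one.} \tag{6}$$
At each Lebesgue point $x$ of $f$, we have $n\mu(B(x+n^{-1/d}u,n^{-1/d}t))\to vt^df(x)$. Hence $\mathbb EU_n\to\Theta(vt^d)$.

Partition $\mathbb R^d$ into cubes of side $n^{-1/d}$, and call an index *crowded* if its cube contains more than $k$ sample points. Let $\pi_n$ be the proportion of crowded indices, and let $U_n'$ be the contribution of the other indices to $U_n$. Each cube contributes at most $k$ to $nU_n'$ and to $n(1-\pi_n)$. Moving one point affects a number of cubes bounded in terms of $u$, $t$ and $d$. Thus (F1) applies to $U_n'$ and $\pi_n$. Since $0\le U_n-U_n'\le\pi_n$, with probability one
$$\limsup|U_n-\mathbb EU_n|\le\limsup\mathbb E\pi_n\le\mathbb E\min\{1,f(X)/k\}.$$
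The last step uses Markov's inequality and Lebesgue differentiation. Letting $k\to\infty$ proves (6).

By Fubini's theorem, with probability one, (6) holds for almost every $(u,t)$, and for almost every $t$ when $u=0$. By (2),
$$n^{1/d}M_n(sn^{-1/d})=\mathbb E_W\int_0^{s|W|}U_n(sW,t)\,dt,\qquad n^{1/d}\bar\delta_n=\int_0^\infty U_n(0,t)\,dt .$$
The first expression tends to $m(s)$ by dominated convergence. The convergence is locally uniform because these functions of $s$ are $\mathbb E|W|$-Lipschitz. Fatou's lemma gives the lower bound for the second expression.

For the upper bound we use dyadic shells, as in Penrose and Yukich (2009). Take $R$ with $\mu(B(0,R))>0$. Eventually $B(0,R)$ contains two sample points. Then, for every $R'\ge R$, the disjoint balls $B(X_i,\rho_i/2)$ with $|X_i|<R'$ lie in $B(0,2R')$, so
$$\sum_{|X_i|<R'}\rho_i^d\le(4R')^d .$$
For $d=1$ and bounded $X$, this shows that $n\bar\delta_n$ is bounded.

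For $d\ge2$, let $n_k$ count the points with $2^kR\le|X_i|<2^{k+1}R$, so that $n_k\le(2^kR)^{-\alpha}\sum_i|X_i|^\alpha$. Hölder's inequality in each shell gives
$$\int_T^\infty U_n(0,t)\,dt\le T^{1-d}(4R)^d+\sum_{k\ge0}2^{k+3}R\,(n_k/n)^{1-1/d}.$$
By the strong law and (M), the last sum is eventually at most $CR^{1-\alpha(1-1/d)}$, where the exponent is negative. The integral over $[0,T]$ converges by bounded convergence. Letting $T\to\infty$ and then $R\to\infty$ completes the proof. ∎

**Proof of Theorem 4.** For each $S$, we have $m(S)<m(\infty)$. By Proposition 3, there is eventually no root in $[0,Sn^{-1/d}]$, so $n\hat\sigma_n^d\to\infty$.

Assume (M). Since $n^{1/d}\bar\delta_n$ is bounded, $\hat\sigma_n/\sigma_n^\chi\to\infty$, and $\hat\sigma_n$ is bounded by Lemma 1. It remains to exclude positive limit points.

For a box $P$ and $t>0$, moving one sample point changes the volume of $P\cap\{n^{1/d}\delta_n\ge t\}$ by at most $vt^d/n$. By (F1) and Lebesgue differentiation, with probability one,
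$$\operatorname{vol}\big(P\cap\{n^{1/d}\delta_n\ge t\}\big)\to\int_Pe^{-vt^df}. \tag{7}$$
This holds simultaneously for all rational boxes and, by monotonicity, for all $t$. Fix an outcome for which (7) and Proposition 3 hold, and $\mu_n\to\mu$ weakly.

Suppose that $\hat\sigma_n\to\sigma>0$ along a subsequence. Along it, $f_{n,\hat\sigma_n}\to f*\phi_\sigma$ uniformly on compact sets, by weak convergence and equicontinuity. Then (7) gives, for each $t$,
$$\liminf\int f_{n,\hat\sigma_n}\mathbf 1\{n^{1/d}\delta_n\ge t\}\ge\int(f*\phi_\sigma)\,e^{-vt^df}.$$
Integrating over $t$ and applying Fatou's lemma, we obtain along the subsequence
$$\liminf n^{1/d}\bar\delta_n=\liminf n^{1/d}M_n(\hat\sigma_n)\ge\kappa\int(f*\phi_\sigma)f^{-1/d}, \tag{8}$$
where $0^{-1/d}=\infty$.

If $f$ vanishes on a set of positive measure, the right side is infinite, which is a contradiction. Otherwise $d\ge2$, and the left side of (8) equals $\kappa\int f^{1-1/d}<\infty$. By the symmetry of $\phi_\sigma$,
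$$\int(f*\phi_\sigma)f^{-1/d}-\int f^{1-1/d}=\frac12\iint\phi_\sigma(x-y)\big(f(x)-f(y)\big)\big(f(y)^{-1/d}-f(x)^{-1/d}\big)\,dx\,dy .$$
The integrand is nonnegative and vanishes only where $f(x)=f(y)$. A density on $\mathbb R^d$ is not almost everywhere constant, so the integral is positive. This again contradicts (8). ∎

**Proof of Theorem 5.** Fix a measurable set $E$ of target values. Let $g$ be the density of the measure $\mathbb P(X\in\cdot\,,Y\in E)$, and put
$$g_{n,\sigma}=\frac1n\sum_i\mathbf 1_E(Y_i)\,\phi_\sigma(\cdot-X_i),\qquad J_n(\sigma)=\|g_{n,\sigma}-g*\phi_\sigma\|_1 .$$
Gaussian convolutions form a semigroup of $L^1$ contractions, so $J_n$ is nonincreasing. For $\sigma=sn^{-1/d}$, the triangle inequality and a variance bound give, pointwise,
$$\mathbb E|g_{n,\sigma}-g*\phi_\sigma|\le\min\big\{2\,g*\phi_\sigma,\ (s^{-d}g*\phi_\sigma)^{1/2}\big\}.$$
The right side is a $2$-Lipschitz function of $g*\phi_\sigma$, which tends to $g$ in $L^1$. By Theorem 4 and (F1), with probability one,
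$$\limsup J_n(\hat\sigma_n)\le\limsup J_n(sn^{-1/d})\le\int\min\{2g,(s^{-d}g)^{1/2}\}.$$
The integral tends to zero as $s\to\infty$. Since $\hat\sigma_n\to0$, it follows that $\|g_{n,\hat\sigma_n}-g\|_1\to0$.

This proves the theorem for finite sums $\tilde\ell(y,a)=\sum_k\mathbf 1_{E_k}(y)\ell_k(a)$ with $\ell_k\in C(\mathcal A)$. Indeed, each term contributes at most $\|\ell_k\|_\infty$ times such an $L^1$ distance, whatever $\psi$ is.

Because $C(\mathcal A)$ is separable, for each $\epsilon>0$ there is such a sum with $\mathbb E\sup_a|\ell(Y,a)-\tilde\ell(Y,a)|<\epsilon$. Replacing $\ell$ by $\tilde\ell$ changes $L(\psi)$ by less than $\epsilon$. By the strong law, the same is eventually true of $L_n^\sigma(\psi)$, uniformly in $\sigma$ and $\psi$. ∎

**Proof of Proposition 7.** The first limit follows from $\delta_n(X)\to0$ and the assumptions on $\psi^\star$.

For the second, let $\sigma=\sigma_n^\chi$ and condition on the features and on $W$. Let $X_j$ be the sample point nearest to $X_i+\sigma W$. The loss is zero if $j=i$. Otherwise its conditional mean is $2\tau^2+(\psi^\star(X_i)-\psi^\star(X_j))^2$. The square contributes $o(1)$ in expectation, because $|X_i-X_j|\le2\sigma|W|\to0$.

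The probability over $W$ that $j=i$, averaged over $i$, equals $\int\phi_{s_n}(u)\,U_n(u,|u|)\,du$, where $s_n=n^{1/d}\sigma_n^\chi\to s_0$. By (6) and Fubini's theorem, it tends to $q$ with probability one. Bounded convergence gives the second limit.

For a uniform planar law, $vs_0^2f(X)=1/2$, so $q=\mathbb Ee^{-|W|^2/2}=1/2$. ∎

**Proof of Proposition 8.** Let $p=d/(d-1)$, so that $dp=d+p$. Fix $\beta\in(1,p)$ and take
$$f(x)=c\,(1+|x|)^{-dp}\log^{-\beta}(e+|x|).$$
Then $\mathbb E|X|^p<\infty$ and $F(R):=\int_{|x|\le R}f^{1-1/d}\sim c'(\log R)^\gamma$, where $\gamma=1-\beta/p>0$. Put
$$R_n=n^{1/(dp)},\qquad T_n=\kappa n^{-1/d}F(R_n),\qquad E=B(0,R_n^{5/4}).$$
Note that $\mathbb P(|X|>R_n)=O(n^{-1/d})=o(T_n)$.

For $y\in E$ and large $n$, we have $nf(y)(1+|y|)^d\ge n^{1/4}$. Also $\mu(B(y,t))\ge cf(y)t^d$ for $t\le1+|y|$. The scale $t_y=(nf(y))^{-1/d}$ is thus $o(1+|y|)$, and $f$ is asymptotically constant at that scale around $y$. Hence $\mathbb P(\delta_{n-1}(y)\ge zt_y)\to e^{-vz^d}$ uniformly on $E$, and this probability is at most $e^{-cz^d}$ while $zt_y\le1+|y|$. Distances above $1+|y|$ contribute at most $\mathbb E|y-X_1|\,e^{-cn^{1/4}}$ to the mean. Therefore, uniformly on $E$,
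$$h_n(y)\sim\mathbb E\min\{\delta_{n-1}(y),n\}\sim\kappa\,(nf(y))^{-1/d}. \tag{9}$$

*The right side of (1).* Let $Z=\frac1n\sum_i\min\{\rho_i,n\}\mathbf 1_E(X_i)\le\bar\delta_n$. By (9), $\mathbb EZ\sim(5/4)^\gamma T_n$. On $\mathcal E_n$, (5) gives $r(y)\le C(\lambda/f(y))^{1/d}\le n^{1/8+o(1)}$ for $y\in E$. Lemma 12(a) then gives
$$\operatorname{Var}Z\le n^{-7/8+o(1)}\lambda^{1/d}F(R_n^{5/4})+O(n^{-9})=o(T_n^2).$$
Thus $\bar\delta_n\ge((5/4)^\gamma-o_P(1))\,T_n$.

*The left side of (1).* Fix $b>0$. For all $x$ and $y$, the ratio $f(x+y)/f(x)$ and its inverse are at most $(1+|y|)^C$. Hence $\mathbb E_W(f(x)/f(x+\sigma W))^{1/d}$ is bounded and tends to $1$ as $|x|\to\infty$, uniformly in $\sigma\le b$. Bound the minimum in (2) by its second entry when $|X_i|\le R_n$ and $\sigma|W|\le R_n$, and by its first entry otherwise. By (9) and $F(R_n)\to\infty$,
$$\sup_{\sigma\le b}\mathbb EM_n(\sigma)\le(1+o(1))\,T_n .$$
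Apply Lemma 12(c) with $Q=(1+2|u|)^C$, splitting the expectation at $|X|=R_n$. For $s\le b$, this gives
$$V_n(s)\le C_b\,\lambda\big(\lambda^{1/d}F(R_n)+\mathbb P(|X|>R_n)\big)=n^{-1-1/d+o(1)}.$$
The interval $[n^{-1/d},b]$ is covered by $O(\log n)$ dyadic intervals. By Lemma 12(d), $M_n-\mathbb EM_n=o_P(n^{-1/d})$ uniformly on it.

With probability tending to one, there is thus no root in $[n^{-1/d},b]$. Smaller roots are excluded by the first part of Theorem 4. ∎

The last two theorems are proved by a common argument. Under (M), Theorem 4 provides deterministic intervals $[a_n,b_n]$, with $na_n^d\to\infty$ and $b_n\to0$, that contain $\hat\sigma_n$ with probability tending to one. The expansions below are proved along arbitrary sequences with $\sigma\to0$ and $N:=n\sigma^d\to\infty$. They therefore hold uniformly on these intervals.

**Lemma 13.** *Suppose that positive functions $A_n^*,D_n^*$ satisfy:*

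*(i) $A_n-D_n=A_n^*-D_n^*+o(A_n^*+D_n^*)$ uniformly on $[a_n,b_n]$;*

*(ii) for some $c>0$, all large $n$ and all $s\in[a_n,b_n]$,*
$$V_n(s)^{1/2}+(\operatorname{Var}\bar\delta_n)^{1/2}\le n^{-c}\inf_{[s/2,s]}(A_n^*+D_n^*).$$

*Then $A_n^*(\hat\sigma_n)/D_n^*(\hat\sigma_n)\to1$ in probability.*

*Proof.* Cover $[a_n,b_n]$ by $O(\log n)$ dyadic intervals. By (3), Lemma 12(d) and Markov's inequality,
$$\sup_{[a_n,b_n]}\frac{|M_n-\bar\delta_n-(A_n^*-D_n^*)|}{A_n^*+D_n^*}\to0$$
in probability. Evaluate at $\hat\sigma_n$. ∎

**Proof of Theorem 9.** Let $\zeta(x)$ be the distance from $x$ to $K$. By convexity, $\mu(B(x,t))\ge ct^d$ for $x\in K$ and $t\le\operatorname{diam}K$. Hence
$$\mathbb P(\delta_{n-1}(x)\ge t)\le e^{-cnt^d}\ \text{ for }x\in K,\qquad \zeta\le h_n\le\zeta+Cn^{-1/d}\ \text{ on }\mathbb R^d. \tag{10}$$

*The term $A_n$.* Fix $u\ne0$. Up to a null set, the points $x\in K$ with $x+u\notin K$ are the points $b-zu\in K$, where $0\le z<1$ and $b\in\partial K$ is the exit point of a line with direction $u$. In these coordinates, the volume element is $(u\cdot\mathbf n(b))_+\,db\,dz$, where $\mathbf n$ is the outer normal. This set therefore has volume at most $C|u|$. Consequently, for $k\ge1$,
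$$\mathbb P(X+u\notin K)\le C|u|,\qquad \mathbb E\,\zeta(X+u)^k\le C|u|^{k+1},\qquad \|f*\phi_\sigma-f\|_1\le C\sigma. \tag{11}$$

Take $u=\sigma w$. Almost every $b\in\partial K$ has a unique outer normal. If $w\cdot\mathbf n(b)>0$, then $b-z\sigma w\in K$ for small $\sigma$, and $\zeta(b+(1-z)\sigma w)/\sigma\to(1-z)\,w\cdot\mathbf n(b)$. This quotient is at most $|w|$, so dominated convergence gives
$$\sigma^{-2}\,\mathbb E\,\zeta(X+\sigma W)\to\frac12\int_{\partial K}f(b)\,\mathbb E(W\cdot\mathbf n(b))_+^2\,db=\frac14\int_{\partial K}f .$$
By (10) and (11), replacing $h_n$ by $\zeta$ in $A_n$ costs $O(\sigma n^{-1/d})=o(\sigma^2)$. Thus
$$A_n\sim A_n^*:=\frac{\sigma^2}4\int_{\partial K}f .$$

*The term $D_n$.* Since $(\delta_{n-1}(X+u)-|u|)_+\le\delta_{n-1}(X)$, the event $X+\sigma W\notin K$ contributes $O(\sigma n^{-1/d})=o(\sigma^2)$. Writing $X^z=X+n^{-1/d}z$, the remainder equals
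$$\frac{n^{-1-1/d}}{(2\pi)^{d/2}\sigma^d}\int_{\mathbb R^d}e^{-|z|^2/(2N^{2/d})}\int_{|z|}^\infty\mathbb P\big(X^z\in K,\ n^{1/d}\delta_{n-1}(X^z)\ge t\big)\,dt\,dz .$$
The probability tends to $\Theta(vt^d)$, and by (10) it is at most $e^{-ct^d}$. The double integral therefore tends to $\int_0^\infty vt^d\,\Theta(vt^d)\,dt=\frac\kappa d\int_Kf^{-1/d}$. Condition (i) holds with
$$D_n^*=\frac{\kappa\int_Kf^{-1/d}}{d\,(2\pi)^{d/2}}\;\sigma^{-d}\,n^{-1-1/d}.$$

*Fluctuations.* On $\mathcal E_n$, (5) gives $r\le C\lambda^{1/d}$ on $K$, and hence $\zeta\le\delta_n\le r\le\zeta+C\lambda^{1/d}$ everywhere. Thus $\eta\le C\lambda^{1/d}$ and $r_1\le\zeta(X_1+u)+C\lambda^{1/d}$. By Lemma 12(a), Lemma 12(b) and (11), for $s\le1$,
$$V_n(s)+\operatorname{Var}\bar\delta_n\le C\big(\lambda^{1+2/d}+s^3/n+\lambda^{2/d}s^2\big).$$
Let $\omega=(d+1)/(d(d+2))$. Since $2\omega<1/d+1/2$ and $\omega<1/d$, the square root of this bound is at most $n^{-c}\max\{s,n^{-\omega}\}^2$. On the other hand, $A_n^*+D_n^*\ge c\max\{\sigma,n^{-\omega}\}^2$, so (ii) holds.

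Finally, $A_n^*/D_n^*=(\sigma/\sigma_n^*)^{d+2}$, and Lemma 13 gives the result. ∎

**Proof of Theorem 10.** We may assume $\mathbb EX=0$. Since $f(x+y)+f(x-y)\ge2f(x)e^{-y^T\Lambda^{-1}y/2}$,
$$\mu(B(x,t))\ge cf(x)t^d\quad\text{for all }x\text{ and all }t\le1. \tag{12}$$

*The term $A_n$.* By (12), $\mathbb P(\delta_{n-1}(x)\ge t)\le e^{-cnf(x)t^d}$ for $t\le1$. Distances above $1$ contribute at most $\mathbb E|x-X_1|\,e^{-cnf(x)}$ to $h_n(x)$. It follows that
$$n^{1/d}h_n(x)\to\kappa f(x)^{-1/d},\qquad n^{1/d}h_n(x)\le C(1+|x|)f(x)^{-1/d}.$$
By the heat equation,
$$\sigma^{-2}(f*\phi_\sigma-f)=\frac12\int_0^1\Delta(f*\phi_{\sigma\sqrt z})\,dz\to\frac12\Delta f .$$
For small $\sigma$, this expression is bounded in absolute value by $Cf^{3/4}$, since $f*\phi_\sigma$ is Gaussian with covariance $\Lambda+\sigma^2I_d$. Dominated convergence gives $A_n\sim\frac\kappa2\sigma^2n^{-1/d}\int f^{-1/d}\Delta f$.

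Now $\Delta f=(|\Lambda^{-1}x|^2-\operatorname{tr}\Lambda^{-1})f$. Moreover, $f^{1-1/d}$ is $I$ times the Gaussian density with covariance $\frac d{d-1}\Lambda$, where $I=\sqrt{2\pi}\,(\det\Lambda)^{1/(2d)}(\frac d{d-1})^{d/2}$. Therefore
$$A_n\sim A_n^*:=\frac{\kappa I\operatorname{tr}\Lambda^{-1}}{2(d-1)}\;\sigma^2n^{-1/d}.$$

*The term $D_n$.* The variable $f(X)$ has density $dv\sqrt{\det\Lambda}\,(2\log(f(0)/y))^{d/2-1}$ on $0<y<f(0)$. Hence
$$\Theta(z)\sim dv\sqrt{\det\Lambda}\;\frac{(2\log z)^{d/2-1}}z\ \text{ as }z\to\infty,\qquad \Theta(z)\le\frac{C\log^{d/2-1}(2+z)}z . \tag{13}$$
We have
$$D_n=\mathbb E\int_{\sigma|W|}^\infty\big(1-\mu(B(X+\sigma W,t))\big)^{n-1}dt ,$$
and every ball in this integral contains $X$. If the exponent $n-1$ is replaced by $1$, the inner integral is at most $|X|+\mathbb E|X_1|$. In particular, the event $|X|>\log n$ contributes $O(n^{-10})$.

Let $\theta=(\log n)^{-2}$. When $|X|\le\log n$, we have $f=(1+o(1))f(X)$ uniformly on $B(X,2\theta)$. A ball with $t>\theta$ contains a ball of radius $\theta$ that contains $X$, so its mass is at least $c\theta^df(X)$. The range $t>\theta$ thus contributes at most $C(\log n)\,\Theta(cn\theta^d)=n^{-1+o(1)}$.

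For $t\le\theta$, the integrand is $\exp(-(1+o(1))nvt^df(X))$, uniformly. By (13), $\int_\theta^\infty\Theta(cnt^d)\,dt=n^{-1+o(1)}$. Substituting $t=\sigma z$, we find that, up to an error of at most $n^{-1+o(1)}$, the term $D_n$ lies between the two quantities
$$\sigma\int_0^\infty\mathbb P(|W|<z)\,\Theta\big((1\pm\epsilon_n)Nvz^d\big)\,dz,\qquad\text{for some }\epsilon_n\to0 .$$
After division by $\sigma N^{-1}(\log N)^{d/2-1}$, dominated convergence applies, by (13) and the bound $\mathbb P(|W|<z)\le\min\{1,Cz^d\}$. Since
$$\int_0^\infty\mathbb P(|W|<z)\,z^{-d}\,dz=\frac{\mathbb E|W|^{1-d}}{d-1}=\frac{dv}{2(d-1)(2\pi)^{(d-1)/2}},$$
we obtain $D_n=(1+o(1))D_n^*+O(n^{-1+o(1)})$, where
$$D_n^*=\frac{d^2v\sqrt{\det\Lambda}}{2(d-1)(2\pi)^{(d-1)/2}}\cdot\frac{(2\log N)^{d/2-1}}{n\sigma^{d-1}} .$$
Let $\omega=(d-1)/(d(d+1))\le1/6$. Considering $\sigma\ge n^{-\omega}$ and $\sigma\le n^{-\omega}$ separately gives
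$$A_n^*+D_n^*\ge cn^{-1/d-2\omega}\ge cn^{-1/d-1/3}. \tag{14}$$
The error $n^{-1+o(1)}$ is therefore negligible, and (i) holds.

*Fluctuations.* Apply Lemma 12(c) with $Q(x)=\exp(C|u||x|+C|u|^2)$, and use $\min\{a,b\}^2\le a^{1/2}b^{3/2}$. Since $\int Q^3f^{1-3/(2d)}\le Ce^{C|u|^2}$, we get $V_n(s)\le C\lambda^{1+3/(2d)}$ for small $s$.

On the event $\mathcal E_n\cap\{\max_i|X_i|\le\log n\}$, (5) and (12) give
$$r(X_1)^2\le C(\log n)^2\min\{r(X_1),1\}^{3/2}\le C(\log n)^2\big(\lambda/f(X_1)\big)^{3/(2d)}.$$
The complement has probability $O(n^{-10})$, and $\mathbb E\,r(X_1)^4\le C$. By Lemma 12(a), $\operatorname{Var}\bar\delta_n\le C\lambda^{1+3/(2d)}$ as well. Since $\frac12+\frac3{4d}>\frac1d+\frac13$ for $d\ge2$, (14) yields (ii).

By Lemma 13, with $N=n\hat\sigma_n^d$,
$$\hat\sigma_n^{d+1}=(1+o_P(1))\,\frac{d^2v\sqrt{\det\Lambda}}{(2\pi)^{(d-1)/2}\,\kappa I\operatorname{tr}\Lambda^{-1}}\;(2\log N)^{d/2-1}\,n^{-1+1/d}.$$
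With probability tending to one, $1\le\log N\le\log n$, so $\hat\sigma_n=n^{-\omega+o_P(1)}$. Hence $\log N=(\frac2{d+1}+o_P(1))\log n$. Substituting this and the value of $I$ gives the stated formula. ∎
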